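\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\Theta}_N}

\begin{document}

\title{Exact Error Exponents for Data Compression Based Signal Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the error exponent of the model estimate produced by
compression based blind signal classification. The algorithm is assumed to
return a global optimum subject to a fixed positive floor on the class
variances; without a floor its objective degenerates. For i.i.d.\ samples
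from any nondegenerate finite Gaussian mixture, in any fixed dimension and
with any fixed number of classes, we prove that the estimate satisfies a
full large deviation principle. For every open set of models whose
variances exceed the floor, the exponent exists as a limit. It equals the
least information divergence from the source among distributions whose
optimal model is unique and lies in the set. The lower bound given by Ma for
two scalar classes never exceeds this value, and it can vanish when the
true exponent is arbitrarily large.
\end{abstract}

\section{Introduction}

This paper concerns the reliability of blind signal classification. One
observes samples $X_1,\ldots,X_N$ in $\RR^d$ that come from several unknown
sources, and must divide them into $J$ classes without training data. The
method of Ma \cite{ma09} fits a Gaussian code to each class and selects the
division with the shortest total description. It also produces an estimate
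$\hT$ of the class weights, means and covariances, and this estimate
determines the classification.

For $d=1$ and $J=2$, Ma \cite[Theorem IV.3]{ma10} gave a lower bound on the
exponent of $\PP(\hT\in\cD)$, where $\cD$ is a set of models with variances
bounded away from zero, and left its improvement open. That bound uses one
inequality between the estimate and the empirical distribution. It does not
use the fact that the estimate beats all competing models.

In statistics the criterion is called classification maximum likelihood
\cite{symons,celeux} or cross-entropy clustering \cite{tabor}. Estimates of
this kind are asymptotically biased \cite{bryant,serov}, and constrained
versions converge to the optimum of the population criterion
\cite{garcia,gallegos}. Large deviations of estimators have a long history,
see \cite{kester,arcones}. The closest result for clustering that we know is
due to Jaffe \cite{jaffe}. He obtains a large deviation upper bound for
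$k$-means when $\EE e^{t|X|^2}<\infty$ for every $t$, a condition that
excludes Gaussian sources. The recent concentration bounds of
\cite{zekhnini} allow nonconvex losses but require subgaussian loss
increments, which fails for Gaussian sources when variances are estimated.
We know of no earlier matching bounds for the present estimator.

Two obstacles prevent a direct use of Sanov's theorem. First, the estimate
depends on second moments, and Sanov's theorem with a good rate function
fails for Gaussian sources in the corresponding Wasserstein topology
\cite{wang}. Second, a distribution may have several optimal models. The
usual upper bound counts all such ties, whereas the usual lower bound needs
a unique optimum. For maximum likelihood, a tie can be broken by adding a
little mass distributed according to the desired model. That argument is
unavailable for a biased criterion.

We overcome both obstacles and find the exact exponent. Let $P^*$ be the
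source distribution, let $M(Q)$ be the set of optimal models for a
distribution $Q$, and put
\begin{align}
\label{eq:E}
E(\cD)=\inf\bigl\{D(Q\|P^*):\ M(Q)=\{\Theta\}\text{ for some }\Theta\in\cD\bigr\}.
\end{align}
Suppose that the variances of the models in $\cD$ exceed the floor imposed
on the algorithm. Theorem~\ref{thm:main} shows that
$\PP(\hT\in\cD)\le N^Ce^{-NE(\cD)}$ for large $N$, up to a
superexponentially small term, and that the exponent equals $E(\cD)$ if
$\cD$ is open. Theorem~\ref{thm:ldp} gives a large deviation principle on
the whole model space, including vanishing classes and variances at the
floor. The results concern global optimizers and hold for all fixed $d$ and
$J$. They cover every i.i.d.\ source satisfying \eqref{eq:source} below, in
particular Gaussian mixtures. The parameter space need not be compact, and
$P^*$ need not have a unique optimal model.

The main step replaces each sample point by a very narrow distribution
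whose first two moments are pulled toward those of its class. This makes
the optimal classification unique at almost no cost in entropy. For
$k$-means, K{\l}opotek and K{\l}opotek \cite{klopotek} showed that shrinking
a cluster toward its center preserves optimality. Our construction is a
quantitative analogue in the space of sufficient statistics, where the
criterion resembles Bregman clustering \cite{banerjee}. We then average over
a type class, following Csisz\'ar's argument for convex sets
\cite{csiszar84}.

Notation: $H$ is Shannon entropy, $h$ is differential entropy and $D$ is
information divergence, all in nats. We write $|x|$ for the Euclidean norm,
$\|S\|$ for the Frobenius norm, $\succeq$ for the semidefinite order and
$\phi_{\mu,\Sigma}$ for the Gaussian density. The infimum of the empty set
is $\infty$. Constants $C$ may change from line to line. They, and the
meaning of ``large $N$'', depend only on $d$, $J$, the floor and $P^*$. We
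use the Donsker--Varadhan inequality
\begin{align}
\label{eq:dv}
\int f\,dQ\le D(Q\|P)+\ln\int e^f\,dP .
\end{align}

Section~\ref{sec:alg} defines the algorithm. Section~\ref{sec:opt}
describes its optimal solutions. Section~\ref{sec:exp} derives the exponent
and compares it with the bound of \cite{ma10}. Section~\ref{sec:con}
concludes.

\section{Blind Signal Classification with a Variance Floor}
\label{sec:alg}

The samples are i.i.d.\ with distribution $P^*$. We assume that $P^*$ has a
positive, continuously differentiable density $p$ such that, for some
$A,\kappa>0$,
\begin{align}
\label{eq:source}
|\nabla\ln p(x)|\le A(1+|x|),\qquad \int e^{\kappa|x|^2}p(x)\,dx<\infty .
\end{align}
Every finite mixture of nondegenerate Gaussians satisfies
\eqref{eq:source}. Its number of components need not equal $J$.

In \cite{ma09,ma10}, with $d=1$, the memberships minimize
$G=e^{2H(\alpha)}\prod_i(\sigma_i^2)^{\alpha_i}$, where $\alpha_i$ and
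$\sigma_i^2$ are the weight and variance of class $i$. A class with one
sample gives $G=0$. Read literally, the estimate therefore always has a zero
variance when $J\ge2$, and the events considered in
\cite[Theorem IV.3]{ma10} are empty. To obtain a meaningful problem, we
impose a variance floor $b>0$ inside the optimization. For $S\succeq0$ let
\begin{align}
\label{eq:psi}
\psi(S)=\min_{\Sigma\succeq bI}\frac12\left[\ln\det(2\pi\Sigma)+\tr(\Sigma^{-1}S)\right].
\end{align}
The bracket is strictly convex in $\Sigma^{-1}$. Its unique minimizer $S^+$
is obtained by raising to $b$ the eigenvalues of $S$ that are below $b$. The
function $\psi$ is nondecreasing and Lipschitz. The map $S\mapsto S^+$ is the
projection onto a convex set, so it is $1$-Lipschitz.

A measure $\nu$ with mass $a>0$, mean $\mu$ and covariance $S$ has cost
\begin{align}
c(\nu)=g(\nu)-a\ln a,\qquad
g(\nu)=a\psi(S)=\min_{\mu',\,\Sigma\succeq bI}\int-\ln\phi_{\mu',\Sigma}\,d\nu ,
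\end{align}
and $c(0)=g(0)=0$. Let $Q$ be a distribution with finite second moment. A
\emph{splitting} of $Q$ is a decomposition $Q=\nu_1+\cdots+\nu_J$ into
nonnegative measures, called classes. The masses, means and covariances of
the nonzero classes form its \emph{list} $t=(\alpha_i,\mu_i,S_i)_{i\le j}$,
where $j\le J$. The cost and the model of the splitting are
\begin{align}
\Psi(t)=\sum_ic(\nu_i)=H(\alpha)+\sum_i\alpha_i\psi(S_i),\qquad
\Theta(t)=\sum_i\alpha_i\delta_{(\mu_i,S_i^+)} .
\end{align}
We define $M(Q)$ as the set of models of the splittings of least cost.

The algorithm chooses memberships $m_{ni}\ge0$, with $\sum_im_{ni}=1$, to
minimize the cost of the splitting $\nu_i=N^{-1}\sum_nm_{ni}\delta_{X_n}$.
Ties are broken by any Borel rule. We denote the chosen memberships by
$\widehat m$ and the resulting model by $\hT$. If $d=1$ and all class
variances are at least $b$, the cost equals $\frac12\ln(2\pi eG)$, so the
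objective agrees there with that of \cite{ma10}.

Models belong to the space $\Omega$ of probability measures on
$\RR^d\times\{\Sigma\succeq bI\}$ with at most $J$ atoms. We give $\Omega$
the Prokhorov metric $\rho$, and write $\cD^\epsilon$ for the open
$\epsilon$-neighborhood of $\cD$. The models with exactly $J$ atoms form an
open subset, on which convergence means convergence of the parameters up to
relabeling. Let $\Omega^\circ$ be the set of models all of whose atoms have
$\Sigma_i\succ bI$. In the proofs we rescale the samples so that $b=1$.

\section{Conditions Satisfied by Optimal Solutions}
\label{sec:opt}

This section collects three deterministic facts. The first is the familiar
link between the criterion and Maximum A Posteriori (MAP) classification
\cite{celeux}, \cite[Theorem III.1]{ma10}, in the form that we need. For a
model $\Theta$ with distinct atoms $(\mu_i,\Sigma_i)$ of weights $\alpha_i$,
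write $\phi_i=\phi_{\mu_i,\Sigma_i}$ and
\begin{align}
\ell_\Theta(x)&=-\ln\max_i\alpha_i\phi_i(x),\qquad
L(\Theta,Q)=\int\ell_\Theta\,dQ,\\
\mathcal A_i(\Theta)&=\{x:\alpha_i\phi_i(x)>\alpha_l\phi_l(x)\text{ for all }l\ne i\}.
\end{align}

The function $\ell$ is nonnegative, since $\phi_i\le1$. It is also jointly
lower semicontinuous. Indeed, let $(\Theta_n,x_n)\to(\Theta,x)$, and pass to
a subsequence along which the weight of the maximizing atom tends to some
$a$. If $a=0$, the maximum tends to zero. If $a>0$, tightness gives a further
subsequence along which the atom converges to a point of $\Theta$-mass at
least $a$. In both cases the limit of the maximum is at most
$e^{-\ell_\Theta(x)}$.

By Prokhorov's theorem the sets
$\Omega_r=\{\Theta:\sum_i\alpha_i(|\mu_i|^2+\tr\Sigma_i)\le r\}$ are compact.
Since $S^+\preceq S+I$, every splitting of $Q$ satisfies
\begin{align}
\label{eq:tight}
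\Theta(t)\in\Omega_r,\qquad r=d+\int|x|^2dQ .
\end{align}

\begin{theorem}
\label{thm:map}
Let $Q$ have finite second moment. Then $M(Q)$ is nonempty and equals the
set of minimizers of $L(\cdot,Q)$ on $\Omega$. In an optimal splitting with
model $\Theta$, the nonzero classes give distinct atoms, and class $i$ is
the restriction of $Q$ to $\mathcal A_i(\Theta)$. In particular,
$\widehat m$ is \emph{hard}, meaning that its entries are $0$ or $1$.
\end{theorem}

\begin{IEEEproof}
For any splitting with list $t$,
\begin{align}
\label{eq:one}
\Psi(t)=\sum_i\int-\ln\bigl(\alpha_i\phi_{\mu_i,S_i^+}\bigr)d\nu_i\ge L(\Theta(t),Q).
\end{align}
Equality requires that the atoms be distinct and that $\nu_i$ be carried by
the set where index $i$ attains the maximum. Conversely, given $\Theta$,
assign each $x$ to a maximizing index, with any measurable rule for ties.
Gibbs' inequality and the definition of $g$ show that the resulting list $t$
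satisfies
\begin{align}
\label{eq:two}
L(\Theta,Q)\ge\Psi(t).
\end{align}
Equality requires that each class have the weight and the fitted parameters
of its atom.

Thus the two problems have the same infimum. It is attained, by
\eqref{eq:tight}, compactness and lower semicontinuity. At an optimum,
equality holds in \eqref{eq:one}, and it holds in \eqref{eq:two} for every
rule for ties. This identifies $M(Q)$. It also shows that the ties have
$Q$-measure zero, since otherwise two rules would give different class
weights.
\end{IEEEproof}

\begin{corollary}
\label{cor:cont}
Suppose that $Q_n\to Q$ weakly, that
$\int|x|^2dQ_n\to\int|x|^2dQ<\infty$, and that $\Theta_n\in M(Q_n)$. Then
$(\Theta_n)$ is relatively compact and its limit points lie in $M(Q)$.
\end{corollary}

\begin{IEEEproof}
Relative compactness follows from \eqref{eq:tight}. Let $\Theta_n\to\Theta$
along a subsequence, and let $\Theta'\in\Omega$. The portmanteau theorem
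applied to $\delta_{\Theta_n}\otimes Q_n$ gives
\[
L(\Theta,Q)\le\liminf L(\Theta_n,Q_n)\le\lim L(\Theta',Q_n)=L(\Theta',Q).
\]
The last step holds because $\ell_{\Theta'}$ is continuous and grows at most
quadratically.
\end{IEEEproof}

The third fact measures the loss caused by soft memberships. For
distributions $K=(K_1,\ldots,K_N)$ with finite second moments, put
\begin{align}
F_K(m)=\sum_{k=1}^Jc\Bigl(\frac1N\sum_nm_{nk}K_n\Bigr),\qquad
s(m)=\sum_{n,k}m_{nk}(1-m_{nk}).
\end{align}

\begin{lemma}
\label{lem:round}
For all memberships $m$,
\begin{align}
F_K(m)\ge\min_{m'\ \mathrm{hard}}F_K(m')+\frac{s(m)}{2N^2}.
\end{align}
\end{lemma}

\begin{IEEEproof}
The function $g$ is a minimum of linear functions, and $-a\ln a+a^2/2$ is
concave on $[0,1]$. Hence $c(\nu)+\nu(\RR^d)^2/2$ is concave on measures of
mass at most one. Form a random hard $m'$ by assigning each $n$
independently to class $k$ with probability $m_{nk}$. Jensen's inequality
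gives
\[
F_K(m)\ge\EE F_K(m')+\frac12\sum_k\operatorname{Var}\Bigl(\frac1N\sum_nm'_{nk}\Bigr)
=\EE F_K(m')+\frac{s(m)}{2N^2}.
\]
\end{IEEEproof}

\section{Exact Error Exponent of Parameter Estimation}
\label{sec:exp}

As in \cite{ma10}, we use a method of types. Our types record the class
statistics instead of a histogram. Throughout this section $N$ is large and
\begin{align}
\eta=N^{-8},\qquad \tau=N^{-18J^2-4}.
\end{align}
Let $\mathcal O_N$ be the event that $|X_n|>N$ for some $n$. By
\eqref{eq:source} and Markov's inequality,
\begin{align}
\label{eq:out}
\PP(\mathcal O_N)\le CNe^{-\kappa N^2}.
\end{align}

A sequence $x=(x_1,\ldots,x_N)$ outside $\mathcal O_N$ has a list
$(\alpha_i,\mu_i,S_i)_{i\le j}$, produced by $\widehat m$. Here $N\alpha_i$
is a positive integer, $|\mu_i|\le N$ and $\tr S_i\le N^2$. Fix grids with
cells of diameter $\tau^4$ for the means and for the covariances. Two
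sequences have the same \emph{type} if they have the same $j$ and the same
weights, and if their corresponding means and covariances lie in the same
cells. There are at most $N^C$ type classes.

A \emph{merger} of a list divides its indices into groups, at least one of
which has two or more elements, and pools the classes in each group. A group
$\Gamma$ has weight $\alpha_\Gamma=\sum_{i\in\Gamma}\alpha_i$ and covariance
$W_\Gamma+B_\Gamma$, where
\begin{align}
\label{eq:merge}
W_\Gamma=\sum_{i\in\Gamma}\frac{\alpha_i}{\alpha_\Gamma}S_i,\qquad
B_\Gamma=\sum_{i,l\in\Gamma,\ i<l}\frac{\alpha_i\alpha_l}{\alpha_\Gamma^2}
(\mu_i-\mu_l)(\mu_i-\mu_l)^T .
\end{align}
A list is \emph{irreducible} if every merger has strictly larger cost. A
\emph{target} for a type class $\cT$ is an irreducible list
$\widetilde t=(\alpha_i,\widetilde\mu_i,\widetilde S_i)_{i\le j}$, with the
weights of $\cT$, such that for every sequence in $\cT$ and every $i$,
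\begin{align}
\label{eq:target}
|\widetilde\mu_i-\mu_i|\le2N^{-13},\qquad
\|\widetilde S_i-S_i\|\le N^{-12},\qquad
R_i:=\widetilde S_i-(1-\eta)S_i-\frac{\tau^2}{3}I\succeq0 .
\end{align}

\begin{lemma}
\label{lem:target}
Every type class $\cT$ has a target. If some sequence in $\cT$ has an
irreducible list whose model lies in $\Omega^\circ$, then that list is a
target.
\end{lemma}

\begin{IEEEproof}
Let $t^0=(\alpha_i,\mu_i^0,S_i^0)$ be the list of a sequence in $\cT$. If its
model lies in $\Omega^\circ$, then $S_i^0\succ I$, so
$S_i^0-(1-\eta)S_i\succeq(\eta-\tau^4)I$ throughout $\cT$. This proves the
second statement.

For the first statement we move the means slightly apart. The $J^2$
intervals $(N^{-2}v,N^{16}v)$, for $v=N^{-18r}$ and $r=1,\ldots,J^2$, are
disjoint. Choose $v$ so that its interval contains none of the distances
$|\mu_i^0-\mu_l^0|$. Fix a unit vector $e$ and set
\[
\widetilde\mu_i=(1+N^{-14})\mu_i^0+i\,v\,e,\qquad
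\widetilde S_i=S_i^0+\tau^2I .
\]
Then \eqref{eq:target} holds, and it remains to prove irreducibility.

Fix a group $\Gamma$. Let $W$ and $B$ be the matrices \eqref{eq:merge} for
$t^0$, and let $\widetilde B$ be the second of these matrices for the new
means. Put $\Sigma=(W+\widetilde B)^+$ and
$|y|_\Gamma=(y^T\Sigma^{-1}y)^{1/2}$. Since
$I\preceq\Sigma\preceq5N^2I$, we have $|y|/(3N)\le|y|_\Gamma\le|y|$. For
$i<l$ in $\Gamma$, let $z=\mu_i^0-\mu_l^0$ and
$\widetilde z=\widetilde\mu_i-\widetilde\mu_l$. The triangle inequality gives
\[
|\widetilde z|_\Gamma-|z|_\Gamma\ge
\begin{cases}
N^{-15}|z|/3-Jv, & \text{if }|z|\ge N^{16}v,\\
v/(3N)-3|z|, & \text{if }|z|\le N^{-2}v.
\end{cases}
\]
In both cases the right side is at least $vN^{-2}$. Therefore
$|\widetilde z|_\Gamma^2-|z|_\Gamma^2\ge v^2N^{-4}$.

Use $\Sigma$ as a candidate in the minimum \eqref{eq:psi} that defines
$\psi(W+B)$. Since $\alpha_i\alpha_l/\alpha_\Gamma\ge N^{-2}$, every group
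with at least two elements satisfies
\[
\alpha_\Gamma\bigl[\psi(W+\widetilde B)-\psi(W+B)\bigr]
\ge\frac{\alpha_\Gamma}{2}\tr\bigl(\Sigma^{-1}(\widetilde B-B)\bigr)
\ge\frac12v^2N^{-6}.
\]
Adding $\tau^2I$ to a covariance does not decrease $\psi$. Also, by
optimality, every merger of $t^0$ costs at least $\Psi(t^0)$. Hence every
merger of $\widetilde t$ costs at least $\Psi(t^0)+v^2N^{-6}/2$. On the other
hand, $\Psi(\widetilde t\,)\le\Psi(t^0)+C\tau^2$ and $\tau^2\le v^2N^{-8}$.
\end{IEEEproof}

Fix a type class $\cT$ and a target $\widetilde t$, and write
$\widetilde\Theta=\Theta(\widetilde t\,)$. Let $\lambda$, $Z$ and $U$ be
independent and uniform on
\[
\bigl\{1-\eta\pm\sqrt{\eta(1-\eta)}\bigr\},\qquad \{-1,1\}^d,\qquad [-1,1]^d,
\]
respectively. Note that $\EE\lambda=\EE\lambda^2=1-\eta$. For $x\in\cT$ and
an index $n$ in class $i$, define
\begin{align}
\label{eq:Y}
Y_n=\widetilde\mu_i+\lambda(x_n-\mu_i)+R_i^{1/2}Z+\tau U .
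\end{align}
Since $|\lambda-1|\le2N^{-4}$ and $\|R_i\|\le CN^{-6}$, we have
\begin{align}
\label{eq:close}
|Y_n-x_n|\le CN^{-3}.
\end{align}
Let $K_n$ be the distribution of $Y_n$, and let $Q_x=N^{-1}\sum_nK_n$. The
next lemma is the main step. It shows that all sequences of one type lead to
the same unique optimum.

\begin{lemma}
\label{lem:unique}
For every $x\in\cT$, the splitting of $Q_x$ with classes
$N^{-1}\sum_n\widehat m_{ni}K_n$ has list $\widetilde t$. Up to relabeling,
it is the only optimal splitting. In particular,
$M(Q_x)=\{\widetilde\Theta\}$.
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:Y}, class $i$ has mean $\widetilde\mu_i$ and covariance
$(1-\eta)S_i+R_i+\tau^2I/3=\widetilde S_i$. We now exclude three kinds of
competitors.

\emph{Step 1: hard memberships that cut a class.} Let $m$ be hard, and
suppose that it separates two indices in the same class of $\widehat m$. Let
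$P_i$ be the empirical distribution of the points in class $i$ of
$\widehat m$. For $n$ in that class put
\[
K_n^0=(1-\eta)\delta_{x_n}+\eta P_i ,
\]
and let $\overline m_{nk}$ be the average of $m_{n'k}$ over all $n'$ in that
class. With $m'=(1-\eta)m+\eta\overline m$ we have the identity
\[
\sum_nm_{nk}K_n^0=\sum_nm'_{nk}\delta_{x_n}.
\]
Write $F$ for the objective of the original sequence. The identity gives
$F_{K^0}(m)=F(m')$, and likewise $F_{K^0}(\widehat m)=F(\widehat m)$.

Take $n$ in a class that is cut, and $k$ with $m_{nk}=1$. Then
$1-\eta\le m'_{nk}\le1-\eta/N$, so $s(m')\ge\eta/(2N)$. Since $\widehat m$
minimizes $F$, Lemma~\ref{lem:round} yields
\begin{align}
\label{eq:gap}
F_{K^0}(m)\ge F_{K^0}(\widehat m)+\tfrac14N^{-11}.
\end{align}

The distribution $K_n^0$ has mean $\mu_i+(1-\eta)(x_n-\mu_i)$ and covariance
\[
\eta S_i+\eta(1-\eta)(x_n-\mu_i)(x_n-\mu_i)^T .
\]
Replacing $K_n^0$ by $K_n$ adds $\widetilde\mu_i-\mu_i$ to the mean and
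$\widetilde S_i-S_i$ to the covariance. The covariance of a mixture is the
average of the covariances plus the covariance of the means, and all means
here have norm at most $2N$. By \eqref{eq:target}, the replacement therefore
changes the covariance of any class by at most $CN^{-12}$, and it leaves the
weights unchanged. Hence $|F_K-F_{K^0}|\le CN^{-12}$. With \eqref{eq:gap},
this gives $F_K(m)>F_K(\widehat m)$.

\emph{Step 2: other hard memberships.} If $m$ cuts no class and is not a
relabeling of $\widehat m$, it produces a merger of $\widetilde t$.
Irreducibility gives $F_K(m)>F_K(\widehat m)$.

\emph{Step 3: arbitrary splittings.} Write a splitting of $Q_x$ as
$\nu_k=f_kQ_x$, where $f_k\ge0$ and $\sum_kf_k=1$. Put
\[
m_{nk}=\int f_k\,dK_n,\qquad \nu_k'=\frac1N\sum_nm_{nk}K_n .
\]
The measures $\nu_k$ and $\nu_k'$ have equal mass. If this mass is positive,
let $q=-\ln\phi_{\mu,\Sigma}$ attain $g(\nu_k)$. Then $|\mu|\le2N$ and
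$\Sigma\succeq I$, so \eqref{eq:close} shows that $q$ varies by at most
$CN^{-2}$ on the support of each $K_n$. The function $f_k-m_{nk}$ has
$K_n$-integral zero. Its positive part is at most $f_k(1-m_{nk})$, whose
integral is $m_{nk}(1-m_{nk})$. Consequently
\[
c(\nu_k')-c(\nu_k)\le\frac1N\sum_n\int q\,(m_{nk}-f_k)\,dK_n
\le CN^{-3}\sum_nm_{nk}(1-m_{nk}).
\]
Sum over $k$, and apply Lemma~\ref{lem:round} together with Steps 1 and 2:
\[
\sum_kc(\nu_k)\ge F_K(\widehat m)+\Bigl(\frac1{2N^2}-\frac C{N^3}\Bigr)s(m).
\]
Thus an optimal splitting has $s(m)=0$. Then $m$ is hard and $\nu_k=\nu_k'$.
By Steps 1 and 2, $m$ is a relabeling of $\widehat m$.
\end{IEEEproof}

\begin{lemma}
\label{lem:type}
If $\widetilde t$ is a target for $\cT$, then
$\PP(\cT)\le2\exp\bigl(-NE(\{\widetilde\Theta\})\bigr)$.
\end{lemma}

\begin{IEEEproof}
Assume $\PP(\cT)>0$, and draw the sequence conditionally on $\cT$.
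Independently draw $(\lambda,Z,U)$ and a uniform index $n$. Let $X=X_n$, let
$\iota$ be its class, and let $Y=Y_n$ be given by \eqref{eq:Y}. Denote the
distributions of $X$ and $Y$ by $P_X$ and $P_Y$. Both have bounded densities
and bounded supports, so the entropies below are finite.

The conditional distribution of the sequence has divergence $-\ln\PP(\cT)$
from $(P^*)^N$. As in \cite{csiszar84}, superadditivity of divergence with
respect to a product measure, followed by convexity, gives
\begin{align}
\label{eq:cs}
-\ln\PP(\cT)\ge ND(P_X\|P^*).
\end{align}
By Lemma~\ref{lem:unique} and Theorem~\ref{thm:map},
$L(\Theta,Q_x)>L(\widetilde\Theta,Q_x)$ for all $\Theta\ne\widetilde\Theta$
and $x\in\cT$. Since $P_Y$ is an average of the $Q_x$ and $L$ is linear in
its second argument,
\begin{align}
\label{eq:avg}
M(P_Y)=\{\widetilde\Theta\}.
\end{align}

It remains to compare the divergences of $P_X$ and $P_Y$. Let $\mu_i^0$ and
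$R_i^0$ be the values of $\mu_i$ and $R_i$ for one fixed sequence in $\cT$.
Put
\[
V=\widetilde\mu_\iota+\lambda(X-\mu_\iota^0)+(R_\iota^0)^{1/2}Z,\qquad
\xi=(\iota,\lambda,Z).
\]
The variable $\xi$ takes finitely many values, and $(\lambda,Z)$ is
independent of $(X,\iota)$. Hence
\[
h(V|\xi)=h(X|\iota)+d\,\EE\ln\lambda\ge h(X|\iota)-CN^{-4}.
\]
Positive semidefinite matrices satisfy
$\|R^{1/2}-R'^{1/2}\|_{\rm op}\le\|R-R'\|_{\rm op}^{1/2}$. Since the cells
have diameter $\tau^4$, we can write $Y=V+\Delta+\tau U$, where
$|\Delta|\le C\tau^2$ and $U$ is independent of $(V,\Delta,\xi)$. Given
$(V,\xi)$, the density of $Y$ is at most $(2\tau)^{-d}$. Given $(Y,\xi)$, the
variable $V$ lies in a cube of side $2\tau+2C\tau^2$. The chain rule gives
\[
h(Y|\xi)=h(V|\xi)+h(Y|V,\xi)-h(V|Y,\xi)\ge h(V|\xi)-d\ln(1+C\tau).
\]
Therefore $h(Y|\iota)\ge h(Y|\xi)\ge h(X|\iota)-CN^{-4}$.

By Lemma~\ref{lem:unique} and Theorem~\ref{thm:map},
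$Y\in\mathcal A_\iota(\widetilde\Theta)$ almost surely. These regions are
disjoint and do not depend on the sequence, so $\iota$ is a function of $Y$.
Thus
\[
h(Y)=h(Y|\iota)+H(\iota)\ge h(X|\iota)+H(\iota)-CN^{-4}\ge h(X)-CN^{-4}.
\]
Finally, \eqref{eq:source} and \eqref{eq:close} give
$|\ln p(Y)-\ln p(X)|\le CN^{-2}$. Using \eqref{eq:avg}, we obtain
\[
E(\{\widetilde\Theta\})\le D(P_Y\|P^*)=-h(Y)-\EE\ln p(Y)\le D(P_X\|P^*)+CN^{-2}.
\]
The lemma follows from \eqref{eq:cs}.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Fix $d,J\ge1$ and $b>0$, and let $P^*$ satisfy \eqref{eq:source}. There are
constants $C$ and $N_0$ for which the following hold.
\begin{enumerate}
\item[(a)] For every $N\ge N_0$ and every Borel set $\cD\subset\Omega^\circ$,
\begin{align}
\label{eq:upper}
\PP(\hT\in\cD)\le N^Ce^{-NE(\cD)}+CNe^{-\kappa N^2}.
\end{align}
For an arbitrary Borel set $\cD\subset\Omega$, the same bound holds with
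$E(\cD^{1/N})$ in place of $E(\cD)$.
\item[(b)] For every open set $\cD\subset\Omega$,
\begin{align}
\limsup_{N\to\infty}-\frac1N\ln\PP(\hT\in\cD)\le E(\cD).
\end{align}
\item[(c)] For every open set $\cD\subset\Omega$ contained in $\Omega^\circ$,
\begin{align}
\lim_{N\to\infty}-\frac1N\ln\PP(\hT\in\cD)=E(\cD).
\end{align}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) First let $\cD$ be arbitrary. Each type class that meets
$\{\hT\in\cD\}$ has a target by Lemma~\ref{lem:target}. By
\eqref{eq:target}, the model of this target is within $CN^{-12}$ of $\cD$,
so it lies in $\cD^{1/N}$. Sum the bounds of Lemma~\ref{lem:type} over these
type classes and add \eqref{eq:out}.

Now let $\cD\subset\Omega^\circ$. We claim that the list is almost surely
irreducible on $\{\hT\in\Omega^\circ\}$. By optimality, no merger costs less,
so we only need to exclude equality. Fix a partition of the indices, with
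class sizes $n_i$, and a merger, with group sizes $n_\Gamma$. If all
$S_i\succ I$, the floor is inactive before and after merging. Equality of the
costs then reads
\[
\prod_\Gamma\det(W_\Gamma+B_\Gamma)^{n_\Gamma}=\gamma\prod_i(\det S_i)^{n_i},
\]
where $\gamma>0$ depends only on the sizes. This is a polynomial equation in
$x$. It is not an identity: translating one of the merged classes to
infinity makes the left side diverge and leaves the right side fixed. Its
solutions therefore form a null set. There are finitely many partitions and
mergers, which proves the claim.

Consider a type class that meets $\{\hT\in\cD\}$ outside this null set. By
the second statement of Lemma~\ref{lem:target}, it has a target whose model
lies in $\cD$ itself. Summing as before proves \eqref{eq:upper}.

(b) We use the classical change of measure. Let $D(Q\|P^*)<\infty$ and
$M(Q)=\{\Theta\}$ with $\Theta\in\cD$. By \eqref{eq:dv},
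\begin{align}
\label{eq:mom}
\kappa\int|x|^2dQ\le D(Q\|P^*)+C .
\end{align}
If the samples are drawn from $Q$, their empirical distribution converges
almost surely to $Q$, together with its second moment.
Corollary~\ref{cor:cont} gives $\hT\to\Theta$. Hence the probability $q_N$ of
$\{\hT\in\cD\}$ under $Q^N$ tends to one. The data processing inequality
gives
\[
ND(Q\|P^*)\ge-q_N\ln\PP(\hT\in\cD)-\ln2 .
\]
Divide by $N$, let $N\to\infty$, and take the infimum over $Q$.

(c) This follows from (a) and (b).
\end{IEEEproof}

\begin{theorem}
\label{thm:ldp}
Under the assumptions of Theorem~\ref{thm:main}, let
$\mathcal I(\Theta)=\lim_{\epsilon\downarrow0}E(\{\Theta\}^\epsilon)$. Then
$\mathcal I$ has compact level sets, and for every Borel set
$\cD\subset\Omega$,
\begin{align}
\inf_{\operatorname{cl}\cD}\mathcal I
\le\liminf_{N\to\infty}-\frac1N\ln\PP(\hT\in\cD)
\le\limsup_{N\to\infty}-\frac1N\ln\PP(\hT\in\cD)
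\le\inf_{\operatorname{int}\cD}\mathcal I .
\end{align}
\end{theorem}

\begin{IEEEproof}
The function $\mathcal I$ is the lower semicontinuous envelope of
$\Theta\mapsto E(\{\Theta\})$. By \eqref{eq:mom} and \eqref{eq:tight}, each
set $\{\Theta:E(\{\Theta\})\le a\}$ lies in a compact set $\Omega_r$. Hence
$\mathcal I$ has compact level sets. A function and its envelope have the
same infimum on any open set, so Theorem~\ref{thm:main}(b) gives the last
inequality.

For the first inequality, let $a=\lim_NE(\cD^{1/N})$, which exists by
monotonicity. By Theorem~\ref{thm:main}(a), the lower limit in the statement
is at least $a$. If $a<\infty$, choose $\Theta_N\in\cD^{1/N}$ with
$E(\{\Theta_N\})\to a$. A subsequence converges to some
$\Theta\in\operatorname{cl}\cD$, and $\mathcal I(\Theta)\le a$.
\end{IEEEproof}

We now compare these results with \cite[Theorem IV.3]{ma10}. Let $E_0(\cD)$
be the infimum of $D(Q\|P^*)$ over the distributions $Q$ such that, for some
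$\Theta\in\cD$,
\begin{align}
\label{eq:ma}
-\int\ln\Bigl(\sum_i\alpha_i\phi_i\Bigr)dQ
\le H(\alpha)+\frac12\sum_i\alpha_i\ln\det(2\pi e\Sigma_i).
\end{align}
For $d=1$ and $J=2$, this is the lower bound on the exponent given there.

\begin{corollary}
\label{cor:compare}
Under the assumptions of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(a)] $E(\cD)\ge E_0(\cD)$ for every $\cD\subset\Omega$.
\item[(b)] Let $d=1$ and $J=2$. For $u\ge b$, let $\mathcal V_u$ be the set
of models with two atoms and both variances greater than $u$. The exponent
of $\mathcal V_u$ is $E(\mathcal V_u)\ge\kappa u-C$, whereas
$E_0(\mathcal V_u)=0$.
\item[(c)] Let $\cD_\epsilon=\{\Theta:\rho(\Theta,M(P^*))>\epsilon\}$. For
every $\epsilon>0$, the probability $\PP(\hT\in\cD_\epsilon)$ decays at least
exponentially. For all but countably many $\epsilon$, its exponent exists
and equals $E(\cD_\epsilon)$. In contrast, if $M(P^*)$ consists of one model
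with at least two atoms, then $E_0(\cD_\epsilon)=0$ for all small $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
(a) Let $\Theta\in M(Q)$. The left side of \eqref{eq:ma} is at most
$L(\Theta,Q)$, which is the optimal cost. This cost is at most the right
side, because $\tr((S^+)^{-1}S)\le d$.

(b) Theorem~\ref{thm:main}(c) applies to $\mathcal V_u$. If $M(Q)$ meets
$\mathcal V_u$, then $\int x^2dQ>u$, and \eqref{eq:mom} gives the bound on
$E$. Next take $Q=P^*$, equal weights, means $\pm\zeta$ and a common variance
$w>\max(u,\int x^2dP^*)$. As $\zeta\to0$, the left side of \eqref{eq:ma} tends
to a number below $\frac12\ln(2\pi ew)$. Hence \eqref{eq:ma} holds for small
$\zeta>0$, and $E_0(\mathcal V_u)=0$.

(c) Suppose that $D(Q_n\|P^*)\to0$. Then $Q_n\to P^*$ by Pinsker's
inequality. The second moments also converge: apply \eqref{eq:dv} with
$f=\pm\beta|x|^2$, let $n\to\infty$, and then let $\beta\downarrow0$. By
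Corollary~\ref{cor:cont}, $M(Q_n)$ eventually misses $\cD_\epsilon$. Hence
$E(\cD_\epsilon)>0$ for every $\epsilon>0$. By Theorem~\ref{thm:main}, all
limit points of $-N^{-1}\ln\PP(\hT\in\cD_\epsilon)$ lie between
$\sup_{\epsilon'<\epsilon}E(\cD_{\epsilon'})$ and $E(\cD_\epsilon)$. By
monotonicity, these two numbers differ for at most countably many $\epsilon$.

Finally, if the optimal model of $P^*$ has at least two atoms, the first
inequality in the proof of (a) is strict for $Q=P^*$. So \eqref{eq:ma} still
holds after a small common translation of the means. If the optimal model is
unique, the translated model lies in $\cD_\epsilon$ for all small $\epsilon$.
\end{IEEEproof}

\begin{remark}
Wherever $E(\{\Theta\})$ is finite, it is the value of a convex program with
linear constraints:
\[
E(\{\Theta\})=\inf\bigl\{D(Q\|P^*):\ L(\Theta,Q)\le L(\Theta',Q)
\text{ for all }\Theta'\in\Omega\bigr\}.
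\]
Indeed, fix $Q'$ of finite divergence with $M(Q')=\{\Theta\}$. If $Q$ is
feasible and has finite divergence, then $\Theta$ is the only optimal model
of $(1-\epsilon)Q+\epsilon Q'$ for $0<\epsilon<1$. Use convexity of the
divergence and let $\epsilon\downarrow0$.
\end{remark}

\section{Conclusion}
\label{sec:con}

For a fixed variance floor and an i.i.d.\ source satisfying
\eqref{eq:source}, the globally optimal compression based model estimate
obeys a large deviation principle whose rate does not depend on how ties are
broken. On open sets of models with variances above the floor, its error
exponent is exactly \eqref{eq:E}. The estimate concentrates exponentially
fast around $M(P^*)$, which may differ from the true mixture parameters. The
exponent is given by a variational formula, and we have not tried to
minimize the power of $N$ in \eqref{eq:upper}.

\end{document}
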